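\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dip}{dip}

\title{On Multi-Agent Contracts with Limited Complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-agent contracts with binary actions when the principal's reward has a limited amount of complementarity. Submodular rewards admit a constant approximation (D\"utting et al., 2023), while graph-based supermodular rewards admit no finite approximation unless $P=NP$ (Deo-Campo Vuong et al., 2024). We describe the range between these extremes using two standard measures of complementarity.

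For rewards of \emph{supermodular degree} $d$, given by a value oracle and a dependency graph, we obtain a randomized $O(d^2)$-approximation in polynomial time for every fixed $d$. With equal costs, the benchmark is the optimal contract. With arbitrary costs, it is the best contract that leaves the principal a share of at least $\eps$, where the constant $\eps>0$ affects only the running time. Neither the ratio nor the benchmark can be improved. A ratio of $o(d^2)$ is impossible unless $NP\subseteq BPP$, even with equal costs. With arbitrary costs and $\eps=0$, no finite ratio is possible at degree three unless $P=NP$.

For the larger class of rewards of \emph{supermodular width} $d$, we obtain an $O(d^3)$-approximation of the same benchmarks from value queries alone. With equal costs it uses $n^{O(d^3)}$ queries for $n$ agents, and we show that every algorithm using $n^{\poly(d)}$ queries has ratio $\Omega(d^3/\log^3 d)$.
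\end{abstract}

\section{Introduction}

A principal who delegates a project to a team usually sees whether the project succeeded, but not who worked on it. She must therefore pay for outcomes, and each agent works only if his own effect on the outcome justifies his cost \cite{Hol82,BFN06}. In the model of D\"utting, Ezra, Feldman and Kesselheim \cite{DEFK23}, a set function $f$ gives the probability of success of each team. The principal chooses a team and promises each member a share of the reward.

The difficulty of this choice depends on how agents interact. When they are substitutes, so that $f$ is submodular, the optimal contract can be approximated within a constant factor \cite{DEFK23}. Deo-Campo Vuong, Dughmi, Patel and Prasad \cite{DDPP24} studied complements. They showed that it is NP-hard to decide whether the principal can earn anything at all, even if costs are equal and $f$ counts the edges that a team induces in a graph. They and Pashkovich and Skitsko \cite{PS24} then gave \emph{additive} approximation schemes for graph rewards. These schemes are informative when the optimal team induces a constant fraction of all pairs of agents.

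Many teams fit neither picture. A surgeon is more productive with a few particular colleagues, and is a partial substitute for many others. The hard instances of \cite{DDPP24} give each agent an unbounded number of complements, so they leave open whether such teams can be handled. In combinatorial auctions, the analogous question led to hierarchies of set functions that begin at the submodular functions and end at all monotone functions. A function has \emph{supermodular degree} $d$ if each agent has at most $d$ complements \cite{FI13}. It has \emph{supermodular width} $d$ if any increase in an agent's marginal value can be reproduced by $d$ of the agents who caused it \cite{CTZ19}. Both allow arbitrary substitution.

In this work we show that multiplicative approximation survives at every fixed level of both hierarchies, provided that costs are equal or that the benchmark contract has a profit margin. For supermodular degree we determine the best ratio up to a constant factor.

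\subsection*{Our Results and Techniques}

Let $\OPT$ be the principal's optimal utility. Let $\OPT_\eps$ be her optimal utility when the agents' shares may total at most $1-\eps$. Rewards lie in $[0,1]$, so the two coincide whenever $\OPT\ge\eps$. All contracts we compute have the chosen team as an exact equilibrium.

\subsubsection*{Supermodular Degree}

\noindent\textbf{Main Result 1 (Informal) (Theorem~\ref{thm:degree}):} For fixed $d$ and $\eps>0$, given value queries and the dependency graph, a randomized polynomial time algorithm finds a contract of utility $\Omega(\OPT_\eps/d^2)$. With equal costs it finds one of utility $\Omega(\OPT/d^2)$. The hidden constants are absolute.

\medskip
There are two obstacles. The first is that the optimal team may depend on a few expensive agents, who depend on cheaper agents, who depend on others in turn. Dropping the cheap agents can start a cascade of rising shares. We show that in this situation some core of the team has bounded size and a constant fraction of the team's utility. This extends the coring idea of \cite{DDPP24} to arbitrary costs and to rewards that are not given by graphs.

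The second obstacle arises when no agent is expensive. As in \cite{DEFK23}, we give each agent a price proportional to the square root of his cost. Adding bundles of agents greedily at these prices yields a ratio of $O(d^3)$. The loss is that bundles chosen early can interfere with all the complementarities of the optimal team. We accept each greedy bundle only with probability about $1/d^2$. This limits the interference and saves a factor of $d$.

\medskip
\noindent\textbf{Main Result 2 (Informal) (Theorems~\ref{thm:hard} and~\ref{thm:margin}):} Unless $NP\subseteq BPP$, no polynomial time algorithm approximates $\OPT_{1/2}$ within $o(d^2)$, even with equal costs. With arbitrary costs, deciding whether $\OPT>0$ is NP-hard for weighted graphs of maximum degree three.

\medskip
The square has a simple explanation. An algorithm may be unable to find a team in which agents benefit from their $d$ complements. Each agent it hires then produces $d$ times less. For the same reason he needs a share $d$ times larger, so the principal can afford $d$ times fewer agents.

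\subsubsection*{Supermodular Width}

\noindent\textbf{Main Result 3 (Informal) (Theorems~\ref{thm:width} and~\ref{thm:query}):} For width $d$, the benchmarks of Main Result~1 can be approximated within $O(d^3)$ from value queries alone, in polynomial time for fixed $d$ and $\eps$. With equal costs, $n^{O(d^3)}$ queries suffice, and no algorithm with $n^{\poly(d)}$ queries has ratio $o(d^3/\log^3d)$.

\medskip
For welfare maximization and cardinality-constrained maximization, Chen, Teng and Zhang \cite{CTZ19} extended the known ratios from degree to width with no loss. For contracts such an extension is impossible with $n^{\poly(d)}$ queries. Shares depend on marginal values, and a reward of small width can hide a team whose marginal values are all unusually large.

\subsection*{Related Work}

\paragraph{Multi-Agent Contracts}
Babaioff, Feldman and Nisan \cite{BFN06} began the algorithmic study of team contracts. Constant approximations are known for submodular rewards, and for XOS rewards with demand queries \cite{DEFK23}. The submodular ratio was recently improved to about $2.31$ \cite{DLTW26}, and a PTAS was ruled out even for gross substitutes \cite{FSS26}. Ezra, Feldman, Molina and Schlesinger \cite{EFMS26} give a tight $O(\sqrt n)$-approximation for subadditive rewards with demand queries. They also show that supermodular rewards are inapproximable for two agents with many actions. Caps on the total share, as in $\OPT_\eps$, are studied for complement-free rewards in \cite{FGPS25}. We know of no earlier multiplicative guarantee in terms of supermodular degree or width.

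\paragraph{Limited Complementarities}
Supermodular degree is due to Feige and Izsak \cite{FI13}; see \cite{ABDR12} for a related hypergraph model. Greedy selection of bundles comes from \cite{FI13,FI14,CTZ19}. Sampling before running a greedy algorithm appears in submodular maximization \cite{FHK17}, where it serves a different purpose.

\paragraph{Lower Bound Techniques}
Our reduction sparsifies a constraint system at random, following Trevisan \cite{Tre01} and Lee and Manurangsi \cite{LM24}. Its analysis is a sample compression argument in the style of \cite{LW86}. Widely separated edge weights are also used in \cite{EFMS26} to make dependence between actions one-directional. Our query bound builds on the hidden sets and staircase functions of \cite{CTZ19}.

\section{Preliminaries}

\paragraph{The Multi-Agent Model}
There are $n$ agents, and agent $i$ can work at cost $c_i>0$. If the team $S$ works, the project succeeds with probability $f(S)$ and success is worth $1$. The reward $f:2^{[n]}\to[0,1]$ is monotone with $f(\emptyset)=0$. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$, and $m_i(S)=f(S)-f(S-i)$ for $i\in S$.

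The cheapest contract under which $S$ is a Nash equilibrium gives each $i\in S$ the \emph{share} $c_i/m_i(S)$, and gives other agents nothing \cite{BFN06,DEFK23}. The total share and the principal's utility are
\[
p(S)=\sum_{i\in S}\frac{c_i}{m_i(S)},\qquad \mu(S)=(1-p(S))\,f(S).
\]
A team with a zero marginal has $p(S)=\infty$ and cannot be chosen. The \emph{margin} of $S$ is $1-p(S)$. We let $\OPT=\max_S\mu(S)$ and $\OPT_\eps=\max\{\mu(S):p(S)\le1-\eps\}$. Scaling $f$ and all costs by the same factor leaves shares unchanged, so we omit the normalization in our lower bounds.

\paragraph{Reward Functions}
We take $d\ge2$, which includes the smaller levels, and write $\Delta=d+1$.
\begin{enumerate}
\item \textbf{Supermodular degree.} A \emph{dependency graph} for $f$ is a graph on $[n]$ such that $f(i\mid X+j)\le f(i\mid X)$ for all distinct non-adjacent $i,j$ and all $X$ avoiding both. We say $f$ has degree at most $d$ if it has a dependency graph of maximum degree at most $d$. The neighbors of $i$ are $\N(i)$, and $\N[i]=\N(i)+i$.
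\item \textbf{Supermodular width.} We say $f$ has width at most $d$ if for all $X\subseteq Y$ and $i\notin Y$ there is $T\subseteq Y\setminus X$ with $|T|\le d$ and $f(i\mid Y)\le f(i\mid X\cup T)$. This is the characterization in \cite[Theorem~1]{CTZ19}.
\end{enumerate}

Adding non-neighbors one at a time gives the following observation. Taking $T=\N(i)\cap(Y\setminus X)$ in it shows that degree at most $d$ implies width at most $d$.

\begin{observation}\label{obs:local}
If $X\subseteq Y$, $i\notin Y$, and $Y\setminus X$ contains no neighbor of $i$, then $f(i\mid Y)\le f(i\mid X)$.
\end{observation}

\paragraph{Square Roots of Costs}
Let $a_i=\sqrt{c_i}$ and $a(S)=\sum_{i\in S}a_i$. We extend other vectors to sets in the same way. Running times are polynomial in the length of the input and of the oracle answers.\footnote{We treat square roots as exact. Rounding each $a_i$ up by a factor of at most two changes only absolute constants.}

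\begin{lemma}\label{lem:sum}
Every team with finite shares satisfies $a(S)^2\le p(S)\sum_{i\in S}m_i(S)$. If $f$ has width at most $d$, then $\sum_{i\in S}m_i(S)\le\Delta f(S)$.
\end{lemma}
\begin{proof}
The first claim is Cauchy--Schwarz. For the second, start from $X=\emptyset$. While $X\ne S$, take $i\in S\setminus X$ with the largest $m_i(S)$. There is $T\subseteq (S-i)\setminus X$ with $|T|\le d$ and $f(i\mid X\cup T)\ge m_i(S)$. Adding $T+i$ to $X$ raises $f(X)$ by at least $m_i(S)\ge\frac1\Delta\sum_{j\in T+i}m_j(S)$. Sum over the steps.
\end{proof}

\section{Hardness of Contracts with Limited Complementarities}

We begin with the lower bounds, which identify the ratio and the benchmark that an algorithm can aim for.

\subsection*{A Quadratic Lower Bound for Supermodular Degree}

A \emph{unique game} consists of two vertex sets, a label set $[k]$, and a list of constraints $(u,v,\pi)$. Here $u$ is a left vertex, $v$ is a right vertex, and $\pi$ is a permutation of $[k]$. A labeling $\ell$ satisfies the constraint if $\pi(\ell(u))=\ell(v)$. The value of the game is the largest fraction of constraints satisfied by one labeling. We use a standard consequence of the 2-to-2 Games Theorem.

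\begin{theorem}[\cite{DKKMS18,KMS23}]\label{thm:ug}
For every $\delta>0$ there is $k$ such that it is NP-hard to distinguish unique games with $k$ labels and value at least $1/3$ from those with value at most $\delta$.
\end{theorem}

We make an agent for each label of each vertex. Consistent labels are complements, and different ways to satisfy one constraint are substitutes. If the game has small value, every team will earn about one unit per agent.

\begin{theorem}\label{thm:hard}
There is an absolute constant $\kappa>0$ such that the following holds for every sufficiently large $d$. Unless $NP\subseteq BPP$, no randomized polynomial time algorithm finds, with probability $2/3$, a team of utility at least $\OPT_{1/2}/(\kappa d^2)$ for all rewards of degree at most $d$. This holds for equal costs, with the reward and its dependency graph given explicitly.
\end{theorem}

\paragraph{The Construction}
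Let $D=\lfloor d/160\rfloor$. Take a game from Theorem~\ref{thm:ug} and repeat each constraint $t$ times. The constants $\delta$ and $t$ are fixed in Lemma~\ref{lem:sound}. Let $M$ be the resulting number of constraints. Replace each vertex by one \emph{copy} for each constraint containing it, so that each side has $M$ copies.

Draw $DM$ independent \emph{links}. To draw a link, choose a uniform constraint $(u,v,\pi)$, a uniform copy $u'$ of $u$, and a uniform copy $v'$ of $v$. Each endpoint of a link is then uniform on its side. Delete every link with an endpoint that lies in more than $d$ links.

The agents are the pairs (copy, label), and each has cost $c=D/(128M)$. A team $X$ \emph{satisfies} the link $(u',v',\pi)$ if it contains both $(u',\ell)$ and $(v',\pi(\ell))$ for some $\ell$. We call these two agents \emph{partners}. Let $f(X)$ count the surviving links that $X$ satisfies. Only an agent's partner can raise his marginal value for a given link. So the partner relation of the surviving links is a dependency graph of maximum degree at most $d$.

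\begin{lemma}\label{lem:sound}
There are constants $\delta>0$ and $t$, depending only on $d$, such that the following holds if the game has value at most $\delta$. With probability at least $0.98$, every team with $|X|\le16M$ has $f(X)\le|X|+2M/D$. The constant $t$ may be taken arbitrarily large.
\end{lemma}

The proof is in Appendix~\ref{app:sound}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose the game has value at least $1/3$. Let $X$ consist of the $2M$ agents given by an optimal labeling. For large $t$, a Chernoff bound shows that $X$ satisfies at least $DM/4$ drawn links with probability $0.99$. The expected number of other links at an endpoint of a given link is at most $D$. So each link is deleted with probability at most $2D/d\le1/80$. With probability $0.9$, at most $DM/8$ links are deleted.

If both events occur, then $f(X)\ge DM/8$. Repeatedly remove any agent whose marginal is below $D/32$. This loses at most $DM/16$ of the reward, and the remaining team has total share at most $2M\cdot32c/D=1/2$. Hence $\OPT_{1/2}\ge DM/32$.

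Now suppose the game has value at most $\delta$ and the conclusion of Lemma~\ref{lem:sound} holds. Let $X$ be a nonempty team with $p(X)<1$. Each satisfied link contributes to the marginals of at most two agents, so Lemma~\ref{lem:sum} gives $c|X|^2<2f(X)$. Since $f(X)\le DM$, we get $|X|<16M$. Therefore
\[
|X|^2<\frac{256M}{D}\Big(|X|+\frac{2M}{D}\Big),
\]
which implies $|X|<258M/D$ and $f(X)<260M/D$. Thus $\OPT<260M/D$. An algorithm with ratio below $D^2/8320$ distinguishes the two cases.
\end{proof}

\subsection*{Arbitrary Costs Require a Margin}

The reduction in \cite{DDPP24} needs large cliques. With unequal costs, we can instead force a team to contain a whole tree, and place a hard problem at its leaves.

\begin{theorem}\label{thm:margin}
It is NP-hard to decide whether $\OPT>0$ when costs are arbitrary and $f(S)$ is the total weight of the edges inside $S$ in a positively weighted graph of maximum degree three.
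\end{theorem}
\begin{proof}
We reduce from the NP-hard problem of deciding whether a cubic graph $H$ has a cut with at least $k\ge1$ edges \cite{AK00}. Build a tree whose root has one child and whose other internal nodes have one or two children. Its leaves correspond to the edges of $H$ and all lie at depth $h=1+\lceil\log_2|E(H)|\rceil$. For each vertex of $H$, add a \emph{vertex agent} at depth $h+1$, adjacent to the leaves of its three edges. The maximum degree is three.

Edges between depths $j-1$ and $j$ have weight $w_j$. Tree agents at depth $j\ge1$ have cost $c^{(j)}$. These are defined by
\[
w_1=1,\qquad c^{(j)}=8^{-j}w_j^2,\qquad w_{j+1}=c^{(j)}/8\qquad(1\le j\le h).
\]
All of these numbers have $O(2^h)$ bits. Let $\varphi(x)=c^{(h)}/(w_h+xw_{h+1})$ and $\gamma=\frac12(\varphi(0)+\varphi(2))-\varphi(1)>0$. Vertex agents have cost $\frac92w_{h+1}(\varphi(0)-\varphi(2))$. Let $P$ be the total share of the non-root agents when the team is exactly the tree. Then $P\le\sum_j2^{j-1}8^{-j}<1$. The root has cost $1-P+\gamma(k-\frac12)$.

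Let $S$ be nonempty with $p(S)<1$. A tree agent at depth $j\ge1$ whose parent is absent has marginal at most $2w_{j+1}<c^{(j)}$, which is impossible. A vertex agent needs an adjacent leaf, and the root needs its child. So $S$ contains the root and its child, and the tree agents of $S$ are closed under taking parents.

Suppose a tree agent at depth $j+1$ is missing although his parent is in $S$. Adding him costs a share of at most $c^{(j+1)}/w_{j+1}=8^{-j}w_{j+1}/8$. It lowers his parent's share by at least $c^{(j)}w_{j+1}/(2w_j)^2=8^{-j}w_{j+1}/4$, and raises no other share. So we may assume that $S$ consists of the whole tree and a set $U$ of vertex agents.

In such a team the leaf of an edge $e$ has share $\varphi(|e\cap U|)$. Each vertex agent has share $\frac32(\varphi(0)-\varphi(2))$, which we split equally among his three edges. The total charged to $e$ is then $\varphi(0)-\gamma$ if $U$ cuts $e$, and $\varphi(0)$ otherwise. Hence
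\[
p(S)=1+\gamma\big(k-\tfrac12-|\text{edges cut by }U|\big).
\]
So $\OPT>0$ exactly when $H$ has a cut with at least $k$ edges.
\end{proof}

\subsection*{A Nearly Cubic Lower Bound for Supermodular Width}

Under bounded width, a hidden team can have both a reward per agent that is about $d$ times larger than usual and marginals that are about $d^2$ times larger. Together these give a cubic gap. The construction is in Appendix~\ref{app:query}.

\begin{theorem}\label{thm:query}
Fix $\gamma\ge1$. For every sufficiently large $d$ there is a distribution over equal-cost instances of width at most $d$, with $n=d^{O(\gamma)}$ agents, that has the following property. Any randomized algorithm making at most $2^{d^\gamma}$ value queries returns, with probability at least $3/4$, a team of utility $O_\gamma(\log^3d/d^3)\cdot\OPT_{1/2}$.
\end{theorem}

On these instances $n^{d^{\gamma-1}}\le2^{d^\gamma}$ for large $d$. The bound therefore applies to all algorithms that make $n^{\poly(d)}$ queries.

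\section{An $O(d^2)$-Approximation for Supermodular Degree $d$}

We now match Theorem~\ref{thm:hard}. The algorithm enumerates small connected teams and runs a greedy procedure that handles teams of many inexpensive agents. We show that one of the two always succeeds.

\subsection{Building Blocks of the Algorithm}

The lemmas in this subsection assume only that $f$ has width at most $d$. We use them again in Section~\ref{sec:width}.

\subsubsection*{Existence of a Small Core}

\begin{lemma}\label{lem:small}
Let $S$ have margin at least $\eps$, and let $H\subseteq S$ satisfy $f(S\setminus H)<f(S)/4$. Then there is $K\subseteq S$ with $|K|\le20d|H|^2(1+1/\eps)^{8\Delta^2}$ and $\mu(K)\ge\mu(S)/8$.
\end{lemma}

We prove this in two steps. First we find a small set with half of the reward, ignoring incentives. Then we use it to find a small team whose shares have barely increased.

\begin{lemma}\label{lem:carrier}
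If $H\subseteq S$ and $f(S\setminus H)<f(S)/4$, there is $Z\subseteq S$ with $|Z|\le5d|H|^2$ and $f(Z)\ge f(S)/2$.
\end{lemma}
\begin{proof}
Let $\nu=f(S)$, $H=\{h_1,\dots,h_r\}$ and $H_k=\{h_1,\dots,h_k\}$. Start from $X=\emptyset$. While there are $k\in[r]$ and $T\subseteq S\setminus H$ with $|T|\le d$ and $f(T\mid X\cup H_k)>\nu/(4r)$, add $T$ to $X$. Each step raises $\sum_kf(X\cup H_k)$ by more than $\nu/(4r)$, and this sum is at most $r\nu$. So there are at most $4r^2$ steps.

At the end, the width bound gives for each $k$ a set $T\subseteq S\setminus H$ of at most $d$ agents with
\[
f\big(h_k\mid(S\setminus H)\cup H_{k-1}\big)\le f(h_k\mid X\cup T\cup H_{k-1})\le f(X\cup H_k)+\frac{\nu}{4r}-f(X\cup H_{k-1}).
\]
Summing over $k$ gives $\nu-f(S\setminus H)\le f(X\cup H)+\nu/4$. Take $Z=X\cup H$.
\end{proof}

For the second step, we consider the core of $S$ at a threshold $\theta$. Agents with marginals just above $\theta$ may become up to $\Delta$ times more expensive. Agents with marginals well below $\theta$ become cheaper or leave. We choose $\theta$ so that the savings pay for almost all of the increase.

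\begin{lemma}\label{lem:core}
Let $S$ be nonempty with $p(S)\le1$, and let $Z\subseteq S$ satisfy $f(Z)\ge f(S)/2$. For every $\eps>0$ there is $K\subseteq S$ with
\[
|K|\le4|Z|(1+1/\eps)^{8\Delta^2},\qquad f(K)\ge f(S)/4,\qquad p(K)\le p(S)+\eps/2.
\]
\end{lemma}
\begin{proof}
Let $\theta_0=f(S)/(4|Z|)$. For $0<\theta\le\theta_0$, let $K=K_\theta$ maximize $f(X)-\theta|X|$ over $X\subseteq S$. Comparing with $\emptyset$ and with $Z$ gives $|K|\le f(S)/\theta$ and $f(K)\ge f(S)/4$.

Fix $j\in K$. Optimality of $K$ gives $m_j(K)\ge\theta$. By the width bound there is $T\subseteq S\setminus K$ with $|T|\le d$ and
\[
m_j(S)\le f(K\cup T)-f\big((K-j)\cup T\big)\le f(K)+d\theta-f(K-j).
\]
Hence $m_j(K)\ge\max\{\theta,m_j(S)-d\theta\}$. Writing $t_j=c_j/m_j(S)$, we obtain
\begin{equation}\label{eq:core}
p(K_\theta)-p(S)\le\sum_{j\in S}t_j\,\psi\big(m_j(S)/\theta\big),\qquad\text{where }\psi(x)=\frac{x}{\max\{1,x-d\}}-1.
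\end{equation}
We have $\psi(x)\le-\frac12$ for $x\le\frac12$, $\psi(x)\le0$ for $x\le1$, and $\psi(x)\le\Delta^2/x$ for $x>1$.

Let $\eta=1/(8\Delta^2)$ and $y_0=(1+1/\eps)^{-1/\eta}$. We average \eqref{eq:core} over $\theta=y\theta_0$ for $y\in[y_0,1]$, with weight $y^{-1-\eta}$. The total weight is $1/(\eta\eps)$. We claim that for every $x>0$,
\[
I(x):=\int_{y_0}^1\psi(x/y)\,y^{-1-\eta}\,dy\le\frac1{2\eta}.
\]
If $x\le y_0$, the integrand is never positive. Otherwise it can be positive only for $y<x$, and this range contributes at most
\[
\int_0^{\min\{x,1\}}\frac{\Delta^2}{x}\,y^{-\eta}\,dy\le\frac{\min\{x,1\}^{-\eta}}{4\eta}.
\]
This proves the claim for $x\ge\frac12$. For $y_0<x<\frac12$, the range $y\in[2x,1]$ contributes at most
\[
-\frac{(2x)^{-\eta}-1}{2\eta}\le-\frac{x^{-\eta}}{4\eta}+\frac1{2\eta},
\]
which proves the claim in this case too.

Since $\sum_jt_j\le1$, the weighted average of the right side of \eqref{eq:core} is at most $\eps/2$. So some $\theta\in[y_0\theta_0,\theta_0]$ gives the required $K$.
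\end{proof}

\begin{proof}[Completed Proof of Lemma~\ref{lem:small}]
Apply Lemma~\ref{lem:core} to the set $Z$ from Lemma~\ref{lem:carrier}. The team $K$ keeps at least a quarter of the reward of $S$ and at least half of its margin.
\end{proof}

\subsubsection*{From Prices to Contracts}

For a parameter $\beta>0$, define prices, a set of inexpensive agents, and a target reward:
\[
q_i=\beta a_i,\qquad U=\{i:a_i\le\beta/(8\Delta)\},\qquad F=\beta^2/8.
\]
Call a set $A$ \emph{$\beta$-grown} if it is built from $\emptyset$ by steps of the following kind, stopping as soon as $f(A)\ge F$. Each step adds at most $\Delta$ agents of $U$ and raises $f$ by at least their total price. The procedure $\textsc{Prune}(A)$ repeatedly removes an agent $i$ whose current marginal is below $q_i/2$.

\begin{lemma}\label{lem:prune}
If $A$ is $\beta$-grown, then $\textsc{Prune}(A)$ has utility at least $\beta^2/32$.
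\end{lemma}
\begin{proof}
Throughout the growth we have $q(A)\le f(A)$. So the price before the last step is below $F$, and the last step adds at most $\Delta\cdot\beta^2/(8\Delta)$. Thus $q(A)\le\beta^2/4$. Pruning loses at most $q(A)/2\le f(A)/2$, which leaves a reward of at least $\beta^2/16$. The total share after pruning is at most $\sum_{i\in A}2c_i/q_i=2q(A)/\beta^2\le1/2$.
\end{proof}

\subsection{The Sampled Greedy Algorithm}

From now on $f$ has degree at most $d$, and we are given the dependency graph. The greedy procedure competes with the following sets.

\begin{definition}[Diffuse Sets]
Let $W(L)=\max\{f(L),\sum_{i\in L}m_i(L)\}$. A set $L$ with $W(L)>0$ is \emph{diffuse} if $a(L)\le2\sqrt{W(L)}$ and $a_i\le\sqrt{W(L)}/(160\Delta^2)$ for all $i\in L$.
\end{definition}

The sum of marginals in $W(L)$ matters. It can be $\Delta$ times the reward, and then an affordable team can have a correspondingly larger $a(L)$. To avoid losing this factor, the algorithm must compete with the sum of marginals as well as the reward.

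Fix $\beta$, and take all neighborhoods within $U$. For $A\subseteq U$ and $v\in U\setminus A$, define the \emph{surplus}
\[
\sigma_v(A)=\max\big\{f(v\mid A\cup B)-q(B+v)\ :\ A\cap\N(v)\subseteq B\subseteq\N(v)\big\}.
\]
Choosing $B=Y\cap\N(v)$ and using Observation~\ref{obs:local} gives
\begin{equation}\label{eq:surplus}
f(v\mid Y)\le\sigma_v(A)+q\big(\N[v]\cap(Y+v)\big)\qquad\text{whenever }A\subseteq Y\subseteq U-v.
\end{equation}
In particular, $\sigma_v(A)$ can only decrease as $A$ grows.

\begin{algorithm}[ht]
\caption{\textsc{SampledGreedy}$(\beta)$}\label{alg:greedy}
\textbf{Input:} A value oracle, a dependency graph, the costs, and $\beta>0$.\\
\textbf{Output:} A team.
\begin{algorithmic}
\State $A\gets\emptyset$
\While{$f(A)<F$ and some unexamined $v\in U\setminus A$ has $\sigma_v(A)>0$}
\State Examine such a $v$ with the largest surplus. Set $z_v\gets\sigma_v(A)$, and let $B$ attain it.
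\State \emph{Accept} $v$ if $z_v\ge F$. Otherwise accept $v$ with probability $1/\Delta^2$, and \emph{reject} $v$ if not.
\If{$v$ is accepted} $A\gets A\cup B\cup\{v\}$ \EndIf
\EndWhile
\State \Return $\textsc{Prune}(A)$ if $f(A)\ge F$, and $\emptyset$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
Let $L$ be diffuse, let $W=W(L)$, and suppose $\sqrt W/(20\Delta)\le\beta\le\sqrt W/(10\Delta)$. With probability at least $1/2$, Algorithm~\ref{alg:greedy} returns a team of utility at least $W/(12800\Delta^2)$.
\end{lemma}
\begin{proof}
The choice of $\beta$ gives $L\subseteq U$. Accepting $v$ raises $f(A)$ by at least $f(v\mid A\cup B)=z_v+q(B+v)$. So at all times
\begin{equation}\label{eq:invariant}
f(A)\ge q(A)+\sum_{v\text{ accepted}}z_v.
\end{equation}
If the loop ends with $f(A)\ge F$, then $A$ is $\beta$-grown and Lemma~\ref{lem:prune} gives the claimed utility. It remains to bound the probability of \emph{failure}, meaning that the loop ends with $f(A)<F$.

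If some $\sigma_v(\emptyset)\ge F$, the first step succeeds. So assume that all surpluses are below $F$. Then every examined agent is accepted with probability $1/\Delta^2$. By \eqref{eq:invariant}, the accepted surpluses always sum to less than $2F$.

\emph{Three expectations.} Let $A$ be the set at the end of the loop, and put $z_v=0$ for unexamined $v$. Define
\[
\xi_0=\sum_{v\in U}z_v,\qquad \xi_1=\sum_{u\in A,\ u\text{ rejected}}z_u,\qquad \xi_2=\sum_{u\in A}q(\N[u]\cap L).
\]
Each $z_v$ is determined before the coin for $v$ is tossed, so $\E[\xi_0]\le2\Delta^2F$. An agent $u$ enters $A$ only if an agent of $\N[u]$ is accepted, and each agent is examined at most once. Thus $\Pr[u\in A]\le1/\Delta$. The same bound holds given any history that ends with the rejection of $u$. Therefore
\[
\E[\xi_1]\le\E[\xi_0]/\Delta\le2\Delta F,\qquad \E[\xi_2]\le\frac1\Delta\sum_{u\in U}q(\N[u]\cap L)\le q(L).
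\]

\emph{Adding agents of $L$ to $A$.} Suppose the algorithm fails, so that $q(A)\le f(A)<F$. Every $v\in U\setminus A$ has $\sigma_v(A)\le z_v$. For $I\subseteq L$, add the agents of $I$ one at a time and apply \eqref{eq:surplus}:
\begin{equation}\label{eq:one}
f\big(I\mid A\cup(L\setminus I)\big)\le\sum_{v\in I}\Big(z_v+q\big(\N[v]\cap(A\cup L)\big)\Big).
\end{equation}
For $I=L$, the right side is at most $R_1:=\xi_0+\Delta F+\Delta q(L)$.

\emph{Adding $A$ to a subset of $L$.} Let $P\subseteq L$. Add the agents of $A\setminus P$ to $P$ in the order in which they entered $A$. Suppose $u$ entered when $v$ was accepted. At the start of that step, the surplus of $u$ was at most $z_u$ if $u$ had been rejected earlier. Otherwise it was at most $z_v$, by the greedy choice of $v$. By \eqref{eq:surplus}, the marginal of $u$ is at most this surplus plus $q(\N[u]\cap(A\cup L))$. Each acceptance adds at most $\Delta$ agents, so \eqref{eq:invariant} gives
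\begin{equation}\label{eq:two}
f(A\mid P)\le\xi_1+\Delta\sum_{v\text{ accepted}}z_v+\Delta q(A)+\xi_2\le R_2:=\xi_1+\xi_2+2\Delta F.
\end{equation}

\emph{Combining the bounds.} Partition $L$ into $\Delta$ independent sets of the dependency graph. For each part $I$, Observation~\ref{obs:local} and monotonicity give
\[
\sum_{v\in I}m_v(L)\le f(L)-f(L\setminus I)\le f(A\mid L\setminus I)+f\big(I\mid A\cup(L\setminus I)\big).
\]
Sum over the parts and use \eqref{eq:one} and \eqref{eq:two}. This gives $\sum_{v\in L}m_v(L)\le R_1+\Delta R_2$. Also $f(L)\le f(A)+f(L\mid A)\le F+R_1\le R_1+\Delta R_2$. So failure implies $W\le R_1+\Delta R_2$. On the other hand, $q(L)\le2\beta\sqrt W$, and hence
\[
\E[R_1+\Delta R_2]\le7\Delta^2F+2\Delta q(L)\le\frac{7W}{800}+\frac{2W}5<\frac W2.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection*{Combining the Pieces}

\begin{algorithm}[ht]
\caption{Contracts for bounded supermodular degree}\label{alg:main}
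\textbf{Input:} A value oracle, a dependency graph, the costs, and a size bound $Q$.\\
\textbf{Output:} A team.
\begin{algorithmic}
\State List $\emptyset$ and all connected sets of at most $Q$ agents in the dependency graph.
\For{each power of two $\beta\in[\min_ia_i,1]$}
\State Run $\textsc{SampledGreedy}(\beta)$ independently $n$ times, and add the results to the list.
\EndFor
\State \Return the listed team of largest utility
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:degree}
Let $\eps\in(0,1)$, and let $f$ be given by a value oracle and a dependency graph of maximum degree at most $d$. For a suitable $Q$, Algorithm~\ref{alg:main} has the following guarantees with probability at least $1-2^{-n}$. The constants hidden in $\Omega(\cdot)$ are absolute.
\begin{enumerate}
\item With arbitrary costs, it returns a team of utility $\Omega(\OPT_\eps/d^2)$. Its running time is $2^{(2/\eps)^{O(d^2)}}$ times a polynomial in the input size.
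\item With equal costs, it returns a team of utility $\Omega(\OPT/d^2)$. Its running time is $2^{O(d^2\log d)}$ times a polynomial in the input size.
\end{enumerate}
\end{theorem}
\begin{proof}
Every connected set of at most $Q$ agents is traced by a walk of length at most $2Q$. So these sets can be listed in time $\Delta^{2Q}\poly(n)$. Each surplus takes $O(2^d)$ queries.

If $L$ is diffuse, then $W(L)\le\Delta$ by Lemma~\ref{lem:sum}, and the algorithm tries a value of $\beta$ in the range of Lemma~\ref{lem:greedy}. It therefore suffices to exhibit one of two objects. The first is a diffuse set whose reward is at least a constant fraction of the benchmark. The second is a connected team of size at most $Q$ with an $\Omega(1/\Delta^2)$ fraction of the benchmark utility. We may assume that the benchmark is positive.

We use two consequences of Observation~\ref{obs:local}. If $L$ is a union of connected components of a team $K$, then $m_i(L)\ge m_i(K)$ for $i\in L$, and so $p(L)\le p(K)$. Also, $f$ is subadditive over disjoint sets with no edges between them.

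\emph{Equal costs.} Let $Q=160\Delta^2$, and let $S$ be optimal. Lemma~\ref{lem:sum} gives $|S|\,a_i=a(S)\le\sqrt{W(S)}$. If $|S|\ge Q$, then $S$ is diffuse. Otherwise some component of $S$ has reward at least $f(S)/Q$ and margin at least that of $S$.

\emph{Arbitrary costs.} Let $S$ attain $\OPT_\eps$, and let $\nu=f(S)$. For $k\ge0$ put
\[
\alpha_k=\frac{2^{-k}\sqrt\nu}{320\Delta^2},\qquad H_k=\{i\in S:a_i>\alpha_k\}.
\]
By Lemma~\ref{lem:sum}, $\sum_k\alpha_k|H_k|\le2a(S)\le2\sqrt{\Delta\nu}$. So some $k<4\Delta^2$ has $\alpha_k|H_k|\le\sqrt\nu/(2\Delta)$. Fix this $k$, and let $H=H_k$ and $L=S\setminus H$. Then $|H|\le160\Delta\cdot2^{4\Delta^2}$.

Suppose first that $f(L)\ge\nu/4$. Then $\sqrt\nu\le2\sqrt{W(L)}$, so every $i\in L$ has $a_i\le\sqrt{W(L)}/(160\Delta^2)$. The agents of $L$ with a neighbor in $H$ contribute at most $d|H|\alpha_k\le\sqrt{W(L)}$ to $a(L)$. Every other agent of $L$ has $m_i(S)\le m_i(L)$. By Cauchy--Schwarz, those agents contribute at most $\sqrt{p(S)W(L)}\le\sqrt{W(L)}$. Hence $L$ is diffuse.

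Suppose instead that $f(L)<\nu/4$. Lemma~\ref{lem:small} gives a team $K$ with $\mu(K)\ge\mu(S)/8$ and size at most some $Q=(2/\eps)^{O(d^2)}$. If a component of $K$ has reward at least $f(K)/(10^5\Delta^2)$, it is the required connected team.

Otherwise every component has smaller reward, and so every $i\in K$ has $m_i(K)<f(K)/(10^5\Delta^2)$. At most $\Delta^2$ components contain an agent whose share in $K$ exceeds $1/\Delta^2$. Let $L'$ be the union of the other components. Subadditivity gives $f(L')\ge f(K)/2$. Every $i\in L'$ satisfies
\[
c_i\le\frac{m_i(K)}{\Delta^2}\le\frac{f(K)}{10^5\Delta^4}\le\frac{W(L')}{160^2\Delta^4}.
\]
Finally, $p(L')\le1$ gives $a(L')\le\sqrt{W(L')}$. Hence $L'$ is diffuse.
\end{proof}

\section{An $O(d^3)$-Approximation for Supermodular Width $d$}\label{sec:width}

Under bounded width an agent may have many complements, and there is no graph to guide the search. The building blocks still apply, and we combine them with plain greedy selection of bundles.

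\begin{theorem}\label{thm:width}
Let $\eps\in(0,1)$, and let $f$ have width at most $d$. A deterministic algorithm with value queries finds a team of utility $\Omega(\OPT_\eps/d^3)$ in time $n^{(2/\eps)^{O(d^2)}}$ times a polynomial in the input size. With equal costs, it finds a team of utility $\Omega(\OPT/d^3)$ in time $n^{O(d^3)}$ times a polynomial in the input size. The constants hidden in $\Omega(\cdot)$ are absolute.
\end{theorem}
\begin{proof}
The algorithm lists all teams of size at most $Q$. It also does the following for each power of two $\beta\in[\min_ia_i,1]$. Starting from $A=\emptyset$, while $f(A)<F$ it adds any set $B\subseteq U\setminus A$ with $|B|\le\Delta$ and $f(B\mid A)>q(B)$. If it reaches $F$, it lists $\textsc{Prune}(A)$. It returns the best listed team.

Let $S$ attain the benchmark, which we may assume is positive, and let $\nu=f(S)$. Put $H=\{i\in S:a_i>\sqrt\nu/(128\Delta^{5/2})\}$ and $L=S\setminus H$. Lemma~\ref{lem:sum} gives $a(S)\le\sqrt{\Delta\nu}$, so $|H|\le128\Delta^3$.

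Suppose $f(L)<\nu/4$. With arbitrary costs, Lemma~\ref{lem:small} gives a team of utility at least $\mu(S)/8$ and size at most $Q=(2/\eps)^{O(d^2)}$. With equal costs, $H$ is either empty or all of $S$. Here it must be $S$, so $S$ itself is listed for $Q=128\Delta^3$.

Suppose $f(L)\ge\nu/4$. Take $\beta$ between $\sqrt\nu/(16\Delta^{3/2})$ and $\sqrt\nu/(8\Delta^{3/2})$, so that $L\subseteq U$. Assume that the greedy procedure stops with $f(A)<F$. Add the agents of $L\setminus A$ to $A$ in order of increasing cost. By the width bound, the marginal of each such $v$ is at most $f(T+v\mid A)$ for some set $T$ of at most $d$ earlier agents. Since the procedure stopped, this is at most $q(T+v)\le\Delta q_v$. Hence
\[
f(L)<F+\Delta\beta\,a(L)\le\nu/8+\nu/8,
\]
a contradiction. So the procedure reaches $F$, and Lemma~\ref{lem:prune} gives utility at least $\nu/(8192\Delta^3)$.
\end{proof}

With equal costs, only values of $\beta$ with $\beta\le n a_1$ need to be tried, because a team of utility $\beta^2/32$ is also found by the next observation. If the relevant $\beta$ exceeds $8n\Delta a_1$, then $U=[n]$ and $\nu\ge\beta^2$, and we may simply run $\textsc{Prune}([n])$ with prices $q_i=4nc_1$ and thresholds $2nc_1$. This leaves a total share of at most $1/2$ and loses at most $2n^2c_1\le\nu/2$ of the reward. So it suffices to list this one extra team and to try the $O(\log n\Delta)$ values $\beta\le8n\Delta a_1$. The number of queries is then $n^{O(d^3)}$, regardless of the size of the costs.

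\section{Open Problems and Future Directions}

Theorem~\ref{thm:query} uses instances in which $n$ is polynomial in $d$. For constant width and $n\to\infty$, our results place the best polynomial time ratio between $\Omega(d^2)$ and $O(d^3)$, assuming $NP\not\subseteq BPP$. Closing this gap may require a different kind of construction.

Theorem~\ref{thm:margin} shows that the running time must depend on the margin, but its instances have exponentially small margins. We do not know the correct dependence on $\eps$.

Finally, the rewards in Theorem~\ref{thm:hard} contain substitutes as well as complements. Theorem~\ref{thm:degree} applies to the graph rewards of \cite{DDPP24} on graphs of maximum degree $d$. It remains open whether a ratio of $o(d^2)$ is NP-hard for that special case.

\appendix

\section{Soundness of the Reduction}\label{app:sound}

A union bound over all teams would cost a factor that depends on the number of labels. We avoid this by describing a team through a spanning forest of its partner relation.

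\begin{proof}[Proof of Lemma~\ref{lem:sound}]
We choose constants in the order $\eta,\delta,k,s,t$. Let $\eta>0$ satisfy $\eta^{1/D}\le2^{-(2D+16d+2)}$.

\emph{A fixed team.} Fix $X$ with $|X|\le16M$, and let $h\ge1$. Call a copy \emph{crowded} if $X$ contains more than $h$ of its labels. A random link has a crowded endpoint with probability at most $16/h$. Label each vertex of the game by choosing a uniform copy and then a uniform label of that copy in $X$, if there is one. This labeling satisfies an expected fraction of constraints that is at least $h^{-2}$ times the probability that $X$ satisfies a random link with no crowded endpoint. So $X$ satisfies a random link with probability at most $16/h+h^2\delta$. Choose $h$ and then $\delta$ to make this at most $\eta$. Theorem~\ref{thm:ug} now determines $k$.

\emph{Teams with few components.} There are $2Mk$ agents. Choose a constant $s\ge 16$ so large that there are at most $(eks/8)^{16M/s}\le2^M$ sets of at most $16M/s$ agents.

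For a set $J\subseteq[DM]$ of link indices, let $\Gamma_J$ be the partner graph of those links. Say that $J$ is \emph{sparse} if each copy lies in at most $d$ of its links. Call a set $X'$ of at most $16M$ agents \emph{$J$-simple} if $\Gamma_J[X']$ has at most $16M/s$ components.

Fix $J$, and condition on its links being any sparse outcome. A $J$-simple set is determined by one root per component, together with $d$ bits per member that say which of its partners belong to the set. So there are at most $2^{M+16dM}$ such sets. The links outside $J$ are independent of this conditioning. Each $J$-simple set therefore satisfies at least $M/D$ of them with probability at most $2^{DM}\eta^{M/D}$. Take a union bound over these sets and the $2^{DM}$ choices of $J$. With probability at least $1-2^{-M}$:
\begin{quote}
(i) for every sparse $J$, every $J$-simple set satisfies fewer than $M/D$ links outside $J$.
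\end{quote}

\emph{Short cycles.} View the links as a bipartite multigraph on the copies. A random link has a prescribed endpoint with probability $1/M$. Every vertex of the game has at least $t$ copies, so a link has two prescribed endpoints with probability at most $1/(Mt)$. The expected number of links that lie on a cycle of length at most $s$ is therefore at most
\[
\sum_{l=2}^s(DM)^l\,M^{-(l-2)}\,\frac1{Mt}\le\frac{sD^sM}{t}.
\]
Take any $t\ge100sD^{s+1}$. With probability at least $0.99$:
\begin{quote}
(ii) at most $M/D$ links lie on a cycle of length at most $s$.
\end{quote}

\emph{An arbitrary team.} Since $M\ge t$, both (i) and (ii) hold with probability at least $0.98$. Assume they do, and let $|X|\le16M$. Take a spanning forest of the partner graph that the surviving links induce on $X$. Let $J$ be the set of links it uses. Then $J$ is sparse and $|J|\le|X|$. The union $X'$ of the components with at least $s$ agents is $J$-simple.

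Consider a surviving link outside $J$ that $X$ satisfies. Either $X'$ satisfies it, or it joins two agents in a component with fewer than $s$ agents. In the second case, the forest path between those agents projects to a walk of length less than $s$ between the endpoints of the link. This walk uses only links of $J$, so the link lies on a cycle of length at most $s$. By (i) and (ii), $f(X)\le|J|+2M/D\le|X|+2M/D$.
\end{proof}

\section{The Query Lower Bound for Supermodular Width}\label{app:query}

We prove Theorem~\ref{thm:query}. Let $D\ge2$ and $r\ge D$ be integers, and set
\[
J=D+1,\qquad k=D^3r,\qquad n=2Jk^2,\qquad \rho=2D+2,\qquad d_0=\lceil(3\rho+2)\log_2(n+1)\rceil.
\]
The reward will be almost additive on the sets that an algorithm can find. To keep the width small, we scatter isolated dips so that a large marginal is always available nearby.

\subsection{Anchors and Dips}

\begin{lemma}\label{lem:anchors}
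There is a family of subsets of $[n]$, called \emph{anchors}, with two properties. Distinct anchors are at Hamming distance more than $\rho$. For all disjoint $X,R$ with $|R|=d_0$, some anchor $A$ satisfies $X\subseteq A\subseteq X\cup R$.
\end{lemma}
\begin{proof}
Give each subset an independent uniform priority in $[0,1]$. Call a set an anchor if it has the least priority within distance $\rho$. The first property holds with probability one. Each set is an anchor with probability at least $(n+1)^{-\rho}$.

Among the $2^{d_0}$ sets between $X$ and $X\cup R$, greedily choose at least $2^{d_0}(n+1)^{-2\rho}$ at pairwise distance more than $2\rho$. These are anchors independently. So none of them is an anchor with probability at most $\exp(-(n+1)^2)<3^{-n}$. There are at most $3^n$ pairs $(X,R)$.
\end{proof}

Let $\dip(X)=D-|A\setminus X|$ if some anchor $A\supseteq X$ has $|A\setminus X|\le D$, and let $\dip(X)=0$ otherwise. Such an anchor is unique. The definition and the separation of anchors give the following facts.
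\begin{enumerate}
\item[(a)] $0\le\dip(X)\le D$ and $\dip(X+v)\le\dip(X)+1$.
\item[(b)] If $A$ is an anchor and $v\notin A$, then $\dip(A)=D$ and $\dip(A+v)=0$.
\item[(c)] For each $X$, at most one $i\in X$ has $\dip(X-i)>\dip(X)$. Indeed, such an $i$ is the only element of $X\setminus A$ for an anchor $A$ within distance $D$ of $X$, and that anchor is unique.
\end{enumerate}

\subsection{The Reward and Its Width}

Let $S^*$ be a uniformly random set of $k$ agents, and write $x(X)=|X\cap S^*|$. Define
\begin{align*}
h(X)&=D(r+1)+|X|+D\max\{x(X)-r,0\}-\mathbf 1[x(X)<r]\cdot\dip(X),\\
s(X)&=JD\lfloor|X|/D\rfloor,\\
f(X)&=\min\{s(X),\,h(X),\,Jk\}.
\end{align*}

\begin{lemma}\label{lem:width}
The function $f$ is monotone, has $f(\emptyset)=0$, and has width at most $d_0+D$.
\end{lemma}
\begin{proof}
\emph{The function $h$.} If $x(X)\ge r$, then $h(v\mid X)$ equals $J$ for $v\in S^*$ and equals $1$ otherwise. If $x(X)<r$, then $h(v\mid X)$ is either $1+\dip(X)-\dip(X+v)$ or $1+\dip(X)$. By (a), all marginals of $h$ lie in $[0,J]$. Hence $f$ is monotone. Also $f(\emptyset)=0$, because $s(\emptyset)=0$ and $h\ge0$.

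Let $X\subseteq Y$ and $v\notin Y$, with $|Y\setminus X|>d_0$. Lemma~\ref{lem:anchors} gives an anchor $A$ between $X$ and $Y$ with $|A\setminus X|\le d_0$. If $x(A)<r$, then $h(v\mid A)=J$ by (b). Otherwise $h(v\mid A)=h(v\mid Y)$. So $h$ has width at most $d_0$.

\emph{The function $g=\min\{s,h\}$.} Put $w(Z)=J|Z|-h(Z)$, which is nondecreasing in $Z$. Put $e(Z)=\max\{J(|Z|\bmod D),\,w(Z)\}$ and $b=J(D-1)$. Then
\[
g(Z)=J|Z|-e(Z),\qquad g(v\mid Z)=J+e(Z)-e(Z+v).
\]
Let $X\subseteq Y$ and $v\notin Y$, with $|Y\setminus X|>d_0+D$. Add fewer than $D$ agents of $Y$ to $X$ to obtain $X'$ with $|X'|\equiv-1\pmod D$. Then
\[
e(X')\ge b,\qquad e(X'+v)=\max\{0,w(X'+v)\}\le e(Y+v).
\]
If $w(Y)\le b$, then $e(Y)\le e(X')$, and so $g(v\mid Y)\le g(v\mid X')$.

If $w(Y)>b$, then $g=h$ at $Y$ and at $Y+v$, so $g(v\mid Y)=h(v\mid Y)\le J$. When $w(X'+v)\le b$, we have $g(v\mid X')\ge J$ and are done. Otherwise choose $Z$ between $X'$ and $Y$ with $|Z\setminus X'|\le d_0$ and $h(v\mid Z)\ge h(v\mid Y)$. Since $w(Z+v)>b$, we have $g(Z+v)=h(Z+v)$. Thus $g(v\mid Z)\ge h(v\mid Z)\ge g(v\mid Y)$. So $g$ has width at most $d_0+D$.

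\emph{Truncation.} We have $f(v\mid Z)=\min\{g(v\mid Z),\max\{Jk-g(Z),0\}\}$. The second term is nonincreasing in $Z$, so the same sets witness the width of $f$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Give every agent cost $c=JD/(2k)$. For $X\subseteq S^*$ we have $h(X)\ge J|X|\ge s(X)$. Since $D$ divides $k$, we get $f(S^*)=Jk$ and $m_i(S^*)=JD$ for all $i\in S^*$. Thus $p(S^*)=1/2$ and $\OPT_{1/2}\ge Jk/2\ge D^4r/2$.

Let $h_0(X)=D(r+1)+|X|-\dip(X)$ and $f_0=\min\{s,h_0,Jk\}$. The function $f_0$ does not depend on $S^*$. We have $f(X)=f_0(X)$ if $x(X)<r$, and both equal $Jk$ if $|X|\ge Jk$. For a fixed $X$ with $|X|\le Jk$,
\[
\Pr[x(X)\ge r]\le(Jk\cdot k/n)^r=2^{-r}.
\]
Fix the algorithm's coins, and consider its queries and its output $X$ when run on $f_0$. Suppose it makes at most $2^{r-3}$ queries. With probability at least $3/4$, each of these sets, including $X$, either has more than $Jk$ agents or meets $S^*$ in fewer than $r$ agents. In that event the algorithm also outputs $X$ when run on $f$.

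If $|X|>Jk$, all marginals in $X$ vanish and $X$ cannot be chosen. Otherwise $f=f_0$ on all subsets of $X$. Suppose $p(X)<1$. We claim that $|X|\le4Dr$.

This is clear if $|X|\le r+D+2$. For sets $Z$ with $|Z|\ge r+D+2$ we have $s(Z)\ge J|Z|-JD\ge h_0(Z)$. So for larger $X$, the function $f$ equals $\min\{h_0,Jk\}$ at $X$ and at each $X-i$. By (c), $\sum_{i\in X}m_i(X)\le|X|+D\le2|X|$. Lemma~\ref{lem:sum} then gives $c|X|^2<2|X|$, so $|X|<4k/(JD)\le4Dr$.

It follows that $\mu(X)\le h_0(X)\le6Dr\le(12/D^3)\,\OPT_{1/2}$. Finally, take $r=\lceil d^\gamma\rceil+3$ and $D=\lfloor d/(C\gamma\log d)\rfloor$ for a sufficiently large absolute constant $C$. Then $n=d^{O(\gamma)}$ and $d_0+D=O(\gamma D\log d)$, which is at most $d$. Lemma~\ref{lem:width} shows that every instance has width at most $d$.
\end{proof}

\end{document}
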